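# THE EXACT RATES OF LEARNED RESIDUAL-LAW RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieval estimates a conditional residual law by reweighting a bank of $m$ observed residuals according to a learned similarity between queries. We determine how accurate this can be when the encoder is unrestricted and perfectly trained. We consider smooth $d$-dimensional families of laws whose members cannot be imitated by mixtures, such as centered Gaussians with query-dependent covariance. No rule that weights by covariates has squared energy error below order $m^{-4/(4+d)}$. If queries and keys share one encoder into $\mathbb R^p$, the best error has exact order $m^{-4/(4+2d-\min(p,d))}$, so reaching the ceiling takes $d$ latent dimensions. If they use separate encoders, softmax attention reaches the ceiling in four dimensions, whatever $d$ is. Two dimensions do not suffice for large $d$. These results hold for each distribution separately and allow all measurable encoders. We also show that training for the full law makes individual moments polynomially less accurate than training for those moments.

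## 1 INTRODUCTION

An adaptive prediction set needs an estimate of how the residual is distributed at the current query. Factorized Conformal Prediction (FacCP; Anonymous, 2027) obtains one by retrieval. An encoder trained with the energy score embeds the query and a reference bank, and a softmax over latent distances weights the stored residuals. The retrieved law can then supply ellipsoids, boxes or other geometries.

The FacCP experiments raise a question that its theory leaves open. Retrieval beats direct models at low capacity, but then stops improving. In the 3D quadcopter study its log volume stays near $-78$ from tens of thousands to over a million parameters, while a normalizing flow overtakes it. Is such a plateau a failure of training, or does the architecture have a limit? Proposition 6 of that paper gives a worst-case rate for a *given* representation. It does not say what the *best* representation achieves, or how large its latent space must be.

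We answer both questions by optimizing over all encoders, including discontinuous ones that know the true distribution. Our contributions are:

1. We characterize the best retrieval risk for general distributions, up to constants. For curved families it has order $m^{-4/(4+d)}$.
2. We find the exact rate of a shared encoder in every latent dimension: $m^{-4/(4+2d-\min(p,d))}$.
3. We prove that separate query and key encoders attain the ceiling with $p=4$ for every $d$, and that $p\le2$ fails when $d>10$.
4. We verify the hypotheses in FacCP's controlled experiment. In a model with very high-dimensional residuals, we extend the ceiling to weights that may inspect the residuals.

## 2 RELATED WORK

Positive linear operators cannot approximate beyond second order, as the test functions $1,v,|v|^2$ show (Korovkin, 1960). Our ceiling is a statistical form of this principle. Its exponent is familiar for kernel methods with given coordinates, including approximate Bayesian computation with given summaries (Blum, 2010; Barber et al., 2015). A learned metric can remove irrelevant directions (Conn & Li, 2019) and, for a scalar response, cancel the leading bias (Noh et al., 2017). Upper bounds are also available for trained retrievers (Basu et al., 2024) and localized conformal prediction (Conrad et al., 2026). The closest lower bound we know is that of Tan et al. (2022), which covers leaf averaging over arbitrary partitions. It does not cover overlapping softmax weights or involve a latent dimension.

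A separate literature asks which patterns a low-dimensional embedding can represent (Yang et al., 2018; Weller et al., 2025; Bangachev et al., 2026). Sanford et al. (2023) use cyclic polytopes to average any $q$ chosen keys in dimension $O(q)$. These works prescribe the pattern. Here any weights that estimate the law well are acceptable, and we mix about $\log m$ groups of keys in four dimensions. To our knowledge, the rate in Theorem 4 and the dimension-free construction in Theorem 5 are new. Tools borrowed from earlier work are credited in App. A.

## 3 PROBLEM STATEMENT

Let $X\in\mathcal X$ be a query, $R\in\mathbb R^{d_R}$ a residual, and $P_x$ the law of $R$ given $X=x$. The bank $(X_j,R_j)_{j=1}^m$, with $m\ge2$, is i.i.d. The new query $X_0$ is an independent copy of $X$. A retrieval rule outputs
$$\widehat P_x=\sum_{j=1}^m w_j(x)\,\delta_{R_j},\qquad w_j\ge0,\quad\sum_jw_j=1 .$$

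For a signed measure $\nu$ of total mass zero, the energy norm is the Hilbert norm
$$\|\nu\|_E^2=-\tfrac12\iint|r-r'|\,\nu(dr)\nu(dr')=c_{d_R}\int|\hat\nu(t)|^2|t|^{-d_R-1}dt, \tag{1}$$
where $\hat\nu$ is the Fourier transform (Székely & Rizzo, 2013). The risk at $x$ is $\mathfrak r(x):=\mathbb E\|\widehat P_x-P_x\|_E^2$. This is the excess energy score that FacCP is trained to reduce. It is also proportional to the integrated squared error in the local coverage of half-spaces (Baringhaus & Franz, 2004).

Put $\sigma^2(x):=\mathbb E[\|\delta_R-P_x\|_E^2\mid X=x]$. We assume $\sigma^2(x)\ge\sigma_0^2>0$ and $\mathbb E[|R|\mid X=x]\le B$ for all $x$. We compare three classes of rules.

- **Residual-blind.** The weights are any measurable function of $x$, of $X_1,\dots,X_m$, and of randomness independent of the bank, such as a training sample.
- **Tied.** $w_j(x)\propto\exp\{-\|h(x)-h(X_j)\|^a\}$, where $h:\mathcal X\to\mathbb R^p$. The norm and the exponent $a\in[1,2]$ are fixed, and the temperature is absorbed into $h$. FacCP defines its weights with $a=1$ and reports experiments with $a=2$.
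- **Untied.** $w_j(x)\propto\exp\{\langle\theta(x),\kappa(X_j)\rangle+\beta(X_j)\}$, where $\theta,\kappa:\mathcal X\to\mathbb R^p$ and $\beta:\mathcal X\to\mathbb R$.

Encoders are arbitrary measurable maps chosen independently of the bank. They may depend on $m$ and on the true distribution. Constants $c,C$ never depend on $m$ or on the encoder.

## 4 THE LIMITS OF RETRIEVAL

We first bound every residual-blind rule (Sec. 4.1), then treat tied encoders (Sec. 4.2) and untied encoders (Sec. 4.3).

### 4.1 A Ceiling for Every Retriever

Call $k\ge0$ a *density* if $\mathbb Ek(X)=1$, and write $P^k:=\mathbb E[k(X)P_X]$.

**Proposition 1** (Best retrieval risk). *The infimum of $\mathfrak r(x)$ over residual-blind rules is, up to constants depending only on $\sigma_0$ and $B$,*
$$J_m(x):=\inf_k\Big\{\|P^k-P_x\|_E^2+\tfrac1m\mathbb Ek(X)^2\Big\}.$$
*It is $O(1/m)$ if and only if $P_x=P^k$ for some square-integrable density $k$.*

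Retrieval is therefore fast exactly when the target law is a diffuse mixture of the laws at other queries. Standard parametric families behave in the opposite way. For a law $\pi$ on $\mathbb R^d$, define
$$\Phi_u(\pi):=\Big|\int(v-u)\,\pi(dv)\Big|+\int|v-u|^2\,\pi(dv).$$

**Assumption 2** (Curved family). *There are a compact convex set $\mathcal U\supseteq[0,1]^d$ and a measurable map $g:\mathcal X\to\mathcal U$ with $P_x=Q_{g(x)}$. On $[0,1]^d$, the variable $U=g(X)$ has a Lipschitz density $f\ge f_0>0$. For some $c_0,C_0>0$, all $u\in\mathcal U$ and all laws $\pi$ on $\mathcal U$,*
$$c_0\,\Phi_u(\pi)\le\Big\|\int Q_v\,\pi(dv)-Q_u\Big\|_E\le C_0\,\Phi_u(\pi). \tag{2}$$

The upper inequality is second-order smoothness. The lower one says that mixing is always detectable, a condition related to strong identifiability (Chen, 1995). Sec. 5 gives examples.

We impose Assumption 2 for the rest of this section and evaluate on the interior region $\mathcal X_0:=g^{-1}([\frac14,\frac34]^d)$. Let $\mathfrak R^{\rm tied}_{m,p}$ and $\mathfrak R^{\rm untied}_{m,p}$ be the infima of $\mathbb E[\mathfrak r(X_0)\mid X_0\in\mathcal X_0]$ over the two classes.

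**Theorem 3** (Ceiling). *Every residual-blind rule satisfies*
$$\mathfrak r(x)\ge c\,m^{-4/(4+d)}\qquad\text{for all }x\in\mathcal X_0 .$$
*Moreover, if $\psi$ has bounded second moments under the laws $Q_v$ and $\inf_v\operatorname{Var}_{Q_v}\psi>0$, then*
$$\mathbb E\Big(\int\psi\,d\widehat P_x-\int\psi\,dP_x\Big)^2\ge\frac{c_\psi}{m\,\mathfrak r(x)^{d/4}} . \tag{3}$$

No increase in capacity or training data crosses this ceiling while the bank is fixed. By (3), a rule that estimates the law at the optimal rate also estimates every such moment with squared error at least of order $m^{-4/(4+d)}$. The limit thus passes to the moments from which prediction ellipsoids are built.

### 4.2 One Shared Encoder

**Theorem 4** (Exact rate in every latent dimension). *For all $p,d\ge1$,*
$$\mathfrak R^{\rm tied}_{m,p}\asymp m^{-4/(4+2d-\min(p,d))}.$$

Each latent dimension lowers the denominator of the exponent by exactly one until $p=d$. Further dimensions do not change the rate.

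**Where the exponent comes from.** Suppose the risk is $\varepsilon^2$. Controlling the variance forces a typical query to share a unit latent cube with $\varepsilon^{-2}$ keys, so only $m\varepsilon^2$ cubes are in use. By (2), the retrieved keys have spread $\sqrt\varepsilon$ in $\mathcal U$. Their centroid therefore moves at speed at most $\sqrt\varepsilon$ as the query moves in latent space, and one cube produces only $\varepsilon^{-p/2}$ distinguishable centroids. These must reach $\varepsilon^{-d}$ targets, which gives $m\varepsilon^{2-p/2}\gtrsim\varepsilon^{-d}$.

**Sufficiency does not decide the rate.** FacCP seeks a representation that retains all information about the residual law. Such encoders exist even for $p=1$, by interleaving the digits of $U$, but Theorem 4 applies to them too. Conversely, the rate-optimal encoder in our proof discards information whenever $p<d$.

### 4.3 Separate Query and Key Encoders

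**Theorem 5** (Four dimensions suffice). *(i) For every $d\ge1$ and $p\ge4$,*
$$\mathfrak R^{\rm untied}_{m,p}\asymp m^{-4/(4+d)} .$$
*(ii) If $p\le2$ and $d>10$, then $\mathfrak R^{\rm untied}_{m,p}\ge c\,(m\log^3m)^{-2/(d-3)}$, which is polynomially worse.*

The dependence on $p$ in Theorem 4 is thus a cost of sharing the encoder. The rule in (i) can also be written as a squared-Euclidean-distance softmax in $\mathbb R^5$ with different query and key maps. For $d=20$, untying that five-dimensional model improves the best rate from $m^{-4/39}$ to $m^{-1/6}$.

**Steering with distant keys.** The construction puts most of its weight on a cell containing the query. It then corrects the centroid one binary digit at a time, using lighter and more distant groups of keys. A later correction depends on more digits of the required shift but on fewer digits of the query's location, so many cells can share it. Each group is consequently identified by prefixes of just two strings, and two prefix tests fit into four coordinates.

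## 5 EXAMPLES

### 5.1 Controlled Residual Geometry

**Proposition 6** (Curved families). *Inequality (2) holds in both of the following cases.*

*(a) $Q_u=\mathcal N(0,\Sigma(u))$, where $\Sigma$ is $C^2$ and positive definite near $\mathcal U$, and $\|\Sigma(v)-\Sigma(u)\|\ge c|v-u|$ on $\mathcal U$.*

*(b) $Q_u$ is the law of $u+\xi$ in $\mathbb R^d$, where $\mathbb E|\xi|<\infty$ and the characteristic function $\varphi$ of $\xi$ satisfies $\int|\varphi(t)|^2|t|^{3-d}dt<\infty$.*

FacCP's controlled experiment varies the scale, aspect ratio and orientation of a planar Gaussian. Let $u$ be the three entries of its covariance, rescaled so that $[0,1]^3$ lies inside their range and away from the isotropic matrices. Assumption 2 then holds with $d=3$. The best tied rates are $m^{-4/9}$ for $p=1$, $m^{-1/2}$ for $p=2$, and $m^{-4/7}$ for every $p\ge3$.

**The price of reuse.** In this example $\Sigma$ is affine in $u$. Weights proportional to $\mathbf 1\{|g(X_j)-u|_\infty\le\frac14\}/f(g(X_j))$ have population centroid exactly $u$. They estimate $\Sigma(u)$ with squared error $O(1/m)$, by the proof of Lemma 8(b) with $RR^\top$ in place of $\delta_R$. By (3), a rule that is rate-optimal for the full law has squared error at least $c\,m^{-4/7}$ for the same matrix.

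### 5.2 High-Dimensional Residuals

Weights that inspect the residuals can escape the ceiling. If $R$ is bounded and $P_x$ has a square-integrable likelihood ratio with respect to the marginal law of $R$, importance weighting has risk $O(1/m)$. This escape can close when the residual has many coordinates, as a long trajectory does.

**Proposition 7** (No reweighting escapes). *Let $U$ be as in Assumption 2, and let $R=\sqrt{d_R}\,VU+\xi$. Here $V$ has orthonormal columns and $\xi\sim\mathcal N(0,I)$ is independent of $X$. There are $c,C>0$, independent of $d_R$, such that if $d_R\ge Cm^{8/(4+d)}\log m$, then for each $x\in\mathcal X_0$, with probability at least $1/2$,*
$$\min_{w}\ d_R^{-1/2}\Big\|\sum_jw_j\delta_{R_j}-P_x\Big\|_E^2\ge c\,m^{-4/(4+d)} .$$
*The minimum is over all probability vectors $w$.*

The factor $d_R^{-1/2}$ normalizes residual distances to order one. The bound includes encoders trained on the bank itself.

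## 6 CONCLUSION

For curved families, learned retrieval has an exact accuracy limit set by the bank size and the dimension of the family. A shared encoder must match that dimension to reach the limit. Separate encoders need only four coordinates.

**Limitations.** The upper bounds are existence results. The encoders use the true coordinates, can be discontinuous and have very large logits, and we do not show that training finds them. The untied case $p=3$ remains open. The lower bounds concern the retrieved law and its moments, rather than the volume of a calibrated set. They are consistent with the plateau observed for FacCP but do not prove its cause. Gaussians with freely varying mean and covariance violate (2), although Proposition 1 still covers them.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. It reports no new experiments.

## REFERENCES

Anonymous. Adaptive conformal prediction via learned residual-law retrieval. Submitted to ICLR, 2027.

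K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

S. Barber, J. Voss, and M. Webster. The rate of convergence for approximate Bayesian computation. *Electron. J. Stat.*, 9, 2015.

L. Baringhaus and C. Franz. On a new multivariate two-sample test. *J. Multivariate Anal.*, 88, 2004.

S. Basu, A. S. Rawat, and M. Zaheer. A statistical framework for data-dependent retrieval-augmented models. arXiv:2408.15399, 2024.

M. Blum. Approximate Bayesian computation: a nonparametric perspective. *J. Amer. Statist. Assoc.*, 105, 2010.

B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *J. ACM*, 37, 1990.

J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23, 1995.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

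D. Conn and G. Li. An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scand. J. Stat.*, 46, 2019.

A. Conrad, R. Isaev, D. Belomestny, E. Moulines, and S. Samsonov. Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

L. Devroye and T. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, 8, 1980.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1, 1951.

P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

C. Maddison, D. Tarlow, and T. Minka. A* sampling. *NeurIPS*, 2014.

Y.-K. Noh, M. Sugiyama, K.-E. Kim, F. Park, and D. Lee. Generative local metric learning for kernel regression. *NeurIPS*, 2017.

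C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5, 1977.

G. Székely and M. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 143, 2013.

Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*, 2022.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

## A PROOFS

Write $U_j=g(X_j)$. Given the covariates, the terms $\delta_{R_j}-P_{X_j}$ are independent and centered. Every residual-blind rule therefore satisfies
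$$\mathfrak r(x)=\mathbb E\Big\|\sum_jw_jP_{X_j}-P_x\Big\|_E^2+\mathbb E\sum_jw_j^2\,\sigma^2(X_j). \tag{4}$$

**Lemma 8** (From weights to densities). *Fix $x$.*

*(a) For every residual-blind rule there is a density $k$ with*
$$\mathfrak r(x)\ge\|P^k-P_x\|_E^2+\sigma_0^2\,\mathbb E\sum_jw_j^2,\qquad\mathbb E\sum_jw_j^2\ge\tfrac1m\mathbb Ek^2 .$$

*(b) If $k$ is a density and $w_j\propto k(X_j)$, with uniform weights when all $k(X_j)$ vanish, then*
$$\mathfrak r(x)\le2\|P^k-P_x\|_E^2+64B\,\mathbb Ek^2/m .$$

*Proof.* (a) Put $k_j(x')=\mathbb E[w_j\mid X_j=x']$ and $k=\sum_jk_j$. Then $k$ is a density and $\mathbb E\sum_jw_jP_{X_j}=P^k$. Jensen's inequality in (4) gives the first claim. Also $\mathbb E\sum_jw_j^2\ge\sum_j\mathbb Ek_j^2\ge\mathbb Ek^2/m$.

(b) Since $\|\delta_r-\delta_0\|_E^2=|r|$, we have $\mathbb E[\|\delta_R-P^k\|_E^2\mid X]\le4B$. On the event $\sum_jk(X_j)\ge m/2$,
$$\|\widehat P_x-P^k\|_E\le\frac2m\Big\|\sum_jk(X_j)(\delta_{R_j}-P^k)\Big\|_E .$$
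The summands are i.i.d. and centered, so this event contributes at most $16B\,\mathbb Ek^2/m$ to the mean square. Its complement has probability at most $4\mathbb Ek^2/m$ by Chebyshev's inequality. On the complement, the mean square given the covariates is at most $4B$ by convexity. Adding the two contributions and using $\|\nu+\nu'\|_E^2\le2\|\nu\|_E^2+2\|\nu'\|_E^2$ finishes the proof. □

*Proof of Proposition 1.* Lemma 8 gives the first claim. If $P^k=P_x$ with $k\in L^2$, then $J_m=O(1/m)$. Conversely, if $J_m=O(1/m)$, there are densities $k_m$, bounded in $L^2$, with $P^{k_m}\to P_x$. Any weak limit point $k$ is a density. The map $k\mapsto\mathbb E[k(X)(P_X-\delta_0)]$ is bounded and linear on $L^2$, so $P^k=P_x$. □

*Proof of Theorem 3.* Take $k$ from Lemma 8(a). Put $u=g(x)$ and $\Delta=\|P^k-P_x\|_E$. Let $\pi$ be the law of $U$ when $X$ is reweighted by $k$.

By (2), $\int|v-u|^2d\pi\le\Delta/c_0$. Hence the closed ball of radius $t=\sqrt{2\Delta/c_0}$ about $u$ has $\pi$-mass at least $1/2$. Its mass under the law of $U$ is at most $Ct^d$. This follows from the bounded density if $t\le1/4$, and is trivial otherwise. By Cauchy–Schwarz, $1/4\le Ct^d\,\mathbb Ek^2$, so
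$$\mathbb E\sum_jw_j^2\ge\frac{c}{m\Delta^{d/2}} . \tag{5}$$
Thus $\mathfrak r(x)\ge\Delta^2+c/(m\Delta^{d/2})\ge c\,m^{-4/(4+d)}$.

The left side of (3) is at least its conditional variance term, which is at least $\inf_v\operatorname{Var}_{Q_v}\psi\cdot\mathbb E\sum_jw_j^2$. Now use (5) and $\Delta^2\le\mathfrak r(x)$. □

The next lemma combines the cone argument of Stone (1977) with a covering argument as in Devroye & Wagner (1980). Fix a partition of $\mathbb R^p$ into congruent *latent cubes* of $\|\cdot\|$-diameter one.

**Lemma 9** (Tied weights are local). *For points $z_0,\dots,z_m\in\mathbb R^p$, let $\rho_{ij}=\|z_i-z_j\|$ and $r_i=\min_{j\ne i}\rho_{ij}$. Let $n_i$ count the indices $j\ne i$ with $z_j$ in the latent cube of $z_i$. Then*
$$G_i:=\frac1{n_i+1}\sum_{j\ne i}e^{-(\rho_{ij}-r_i)/2}\qquad\text{satisfies}\qquad\sum_iG_i\le C(m+1).$$

*Proof.* Fix $j$ and an integer $t\ge1$. Consider the indices $i\ne j$ with $\rho_{ij}-r_i\le t$.

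Those with $\rho_{ij}\le2t$ lie in at most $Ct^p$ cubes. Within one cube, the weights $1/(n_i+1)$ sum to at most one.

Among those with $\rho_{ij}>2t$, the unit vectors $(z_i-z_j)/\rho_{ij}$ are more than $1/2$ apart. Indeed, if those of $i$ and $i'$ were within $1/2$ and $\rho_{ij}\le\rho_{i'j}$, then
$$r_{i'}\le\rho_{ii'}\le(\rho_{i'j}-\rho_{ij})+\tfrac12\rho_{ij}<\rho_{i'j}-t,$$
a contradiction. There are thus at most $C$ such indices.

Consequently,
$$\sum_{i\ne j}\frac{e^{-(\rho_{ij}-r_i)/2}}{n_i+1}\le\sum_{t\ge1}Ct^pe^{-(t-1)/2}\le C .$$
Sum over $j$. □

*Proof of Theorem 4, lower bound.* Theorem 3 covers $p\ge d$, so let $p<d$. Fix $h$, and let $\varepsilon^2=\mathbb E[\mathfrak r(X_0)\mid X_0\in\mathcal X_0]$. We may assume that $\varepsilon$ is below a small constant. Put $Z_j=h(X_j)$. For a latent point $z$, let $w_j(z)$ be its weights, $\rho_j(z)=\|z-Z_j\|$, and $\bar U(z)=\sum_jw_j(z)U_j$.

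**A good event.** Apply Lemma 9 to $Z_0,\dots,Z_m$. Since these points are exchangeable, $\mathbb EG_0\le C$. This is the step that uses the shared encoder.

By (4), (2) and Markov's inequality, there is a constant $A$ such that, given $X_0\in\mathcal X_0$, the following hold at $z=Z_0$ with probability at least $1/2$:
$$|\bar U-U_0|\le A\varepsilon,\qquad\sum_jw_j|U_j-U_0|^2\le A\varepsilon,\qquad\sum_jw_j^2\le A\varepsilon^2,\qquad G_0\le A. \tag{6}$$

**The query lies in a heavy cube.** Work on this event. Write $w_j=s_j/S$, where $s_j=e^{-(\rho_j^a-r_0^a)}$ and $S=\sum_js_j$. Since $\rho^a-r^a\ge(\rho-r)^a\ge\rho-r-1$ for $\rho\ge r\ge0$,
$$s_j\le e^{1-(\rho_j-r_0)},\qquad S\le eA(n_0+1).$$
The nearest key has $s_j=1$, and the $n_0$ keys in the query's cube have $s_j\ge e^{-1}$. Hence $\sum_js_j^2\ge c(n_0+1)$, and so $\sum_jw_j^2\ge c/(n_0+1)$.

By (6), for small $\varepsilon$ we get $n_0\ge c\varepsilon^{-2}\ge1$. Call a cube *heavy* if it contains this many bank points. There are at most $Cm\varepsilon^2$ heavy cubes.

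It follows also that $r_0\le1$ and $S\ge(n_0+1)/(2e)$. Therefore $\sum_jw_j(1+\rho_j)^2\le CG_0$. So, for a constant $A'$, the point $Z_0$ is *regular*, meaning that
$$\sum_jw_j(z)\big(1+\rho_j(z)\big)^2\le A',\qquad\sum_jw_j(z)|U_j-\bar U(z)|^2\le A'\varepsilon. \tag{7}$$
The heavy cubes and the regular points are determined by the bank.

**The centroid moves slowly.** Let $z,z'$ be regular, with $\delta:=\|z-z'\|\le\sqrt\varepsilon$. Mark quantities at $z'$ with primes, and put $K_j=e^{-\rho_j^a}$. By symmetry, assume $\sum_jK_j'\ge\sum_jK_j$.

We have $|\rho_j^a-\rho_j'^{\,a}|\le2\delta(1+\min\{\rho_j,\rho_j'\})$, so
$$|K_j'-K_j|\le2\delta\big[(1+\rho_j)K_j+(1+\rho_j')K_j'\big].$$
Since $\sum_jK_j(U_j-\bar U)=0$,
$$\bar U'-\bar U=\frac{\sum_j(K_j'-K_j)(U_j-\bar U)}{\sum_jK_j'} .$$
In the primed terms, use $|U_j-\bar U|\le|U_j-\bar U'|+|\bar U'-\bar U|$. Cauchy–Schwarz and (7) then give
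$$|\bar U'-\bar U|\le2\delta\big[2A'\sqrt\varepsilon+\sqrt{A'}\,|\bar U'-\bar U|\big].$$
For small $\varepsilon$ this implies $|\bar U'-\bar U|\le8A'\varepsilon$.

**Counting.** Cut each heavy cube into at most $C\varepsilon^{-p/2}$ pieces of diameter at most $\sqrt\varepsilon$. On the good event, $U_0$ lies in a union of at most $Cm\varepsilon^{2-p/2}$ balls of radius $C\varepsilon$, and these balls depend only on the bank. Given $X_0\in\mathcal X_0$, the variable $U_0$ is independent of the bank and has a bounded density. Hence
$$\tfrac12\le Cm\,\varepsilon^{2+d-p/2},$$
which is the claimed bound. □

Both upper bounds use the following consequence of Lemma 8(b) and (2). Suppose $w_j\propto K(U_j)$, and let $\pi$ be the law of $U$ reweighted by $K$. Then
$$\mathfrak r(x)\le C\,\Phi_{g(x)}(\pi)^2+\frac Cm\,\frac{\mathbb EK^2}{(\mathbb EK)^2}. \tag{8}$$
For bounded kernels with $\mathbb EK$ bounded away from zero, the right side is continuous under uniform convergence of $K$. It therefore suffices to bound it for a uniform limit of admissible kernels. Since the risk is bounded, we may also assume that $m$ is large.

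*Proof of Theorem 4, upper bound.* Padding with zeros reduces the claim to $p\le d$. Write $u=(u',u'')\in\mathbb R^p\times\mathbb R^{d-p}$. For small $\tau$, cut $[0,1]^{d-p}$ into congruent cells of side $1/\lceil\tau^{-2}\rceil$, numbered $\iota=1,2,\dots$. Set
$$h(x)=u'/\tau+W\iota(u'')e_1\quad\text{if }u=g(x)\in[0,1]^d,$$
and $h(x)=0$ otherwise. As $W\to\infty$, the kernel of a query in $\mathcal X_0$ tends uniformly to
$$K(v)=e^{-\|(v'-u')/\tau\|^a}\,\mathbf 1\{v\in[0,1]^d,\ \iota(v'')=\iota(u'')\}.$$

Substituting $v'=u'+\tau s$ gives $\mathbb EK\asymp\tau^{2d-p}$ and $\int|v-u|^2d\pi\le C\tau^2$. Also $\mathbb EK^2\le\mathbb EK$.

The mean of $v''-u''$ is $O(\tau^2)$ because the cell is that small. For the mean of $v'-u'$, the region $|s|_\infty>1/(4\tau)$ contributes an exponentially small amount. On the remaining symmetric region, replacing $f(u'+\tau s,v'')$ by $f(u',v'')$ gives zero. The replacement changes the mean by $O(\tau^2)$, since $f$ is Lipschitz.

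Thus (8) is at most $C(\tau^4+m^{-1}\tau^{-(2d-p)})$. Take $\tau=m^{-1/(4+2d-p)}$. □

*Proof of Theorem 5(i).* The lower bound is Theorem 3. For the upper bound, choose an integer $L\ge3d$ with $\tau:=2^{-L}\asymp m^{-1/(4+d)}$. For levels $i=0,\dots,L$, put
$$t_i=2^{\lfloor(1-1/d)i\rfloor},\qquad\eta_i=2^{-i}/t_i,\qquad q_i=2^{-i/2}/4 .$$
Then $\sum_iq_i\le1$, $1\le\sum_i\eta_i\le2$, and $\tau t_i\le1/8$.

**Key groups.** An *address* is a tuple $\gamma=(i,I,b_1,\dots,b_i)$. Here $I$ is a half-open dyadic cube of side $\tau t_i$ that meets $[\frac14,\frac34]^d$, and each $b_l\in\{\pm1\}^d$. Its target is
$$T_\gamma=I+\tau t_ib_i\subseteq[0,1]^d,$$
with the convention $b_0=0$. On $[0,1]^d$, define $\phi_\gamma=(f_0/f)\,q_i2^{-id}\mathbf 1_{T_\gamma}$. For fixed $(i,b_1,\dots,b_i)$ the targets are disjoint, so $\sum_\gamma\phi_\gamma\le\sum_iq_i\le1$.

We use the theorem of Dvoretzky et al. (1951). Given an atomless finite measure, finitely many integrable functions $F$, and finitely many measurable $\phi_\gamma\ge0$ with sum at most one, there are disjoint sets $E_\gamma$ with $\int_{E_\gamma}F=\int\phi_\gamma F$ for all $F$ and $\gamma$.

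Apply it to the measure $f(v)\,dv$ on $[0,1]^d$, with the functions $1,v_1,\dots,v_d$ and the indicators of all targets. After removing null sets, we obtain disjoint groups $E_\gamma\subseteq T_\gamma$ with
$$\mathbb P(U\in E_\gamma)=M_i:=f_0q_i2^{-id}(\tau t_i)^d,\qquad\mathbb E[U\mid U\in E_\gamma]=\operatorname{center}(T_\gamma).$$

**Steering the centroid.** For a query with $u=g(x)\in[\frac14,\frac34]^d$, let $I_i$ be the dyadic cube of side $\tau t_i$ containing $u$. Define
$$y=\sum_{i=0}^L\eta_i\big(u-\operatorname{center}(I_i)\big),\qquad\text{so that}\qquad|y|_\infty\le\frac\tau2\sum_{i=0}^L2^{-i}\le\tau .$$
A signed binary expansion of each coordinate gives $b_1,\dots,b_L\in\{\pm1\}^d$ with
$$\Big|\,y-\tau\sum_{i=1}^L2^{-i}b_i\Big|_\infty\le\tau2^{-L}=\tau^2 .$$
Assign the query the addresses $\gamma_i=(i,I_i,b_1,\dots,b_i)$ and the kernel
$$K=\sum_{i=0}^L\frac{\eta_i}{M_i}\mathbf 1_{E_{\gamma_i}} .$$
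Then $\mathbb EK=\sum_i\eta_i\in[1,2]$. Since $\eta_it_i=2^{-i}$,
$$\big|\mathbb E[K(U)(U-u)]\big|_\infty=\Big|\,\tau\sum_{i=1}^L2^{-i}b_i-y\Big|_\infty\le\tau^2 .$$
Every point of $T_{\gamma_i}$ is within $2\tau t_i$ of $u$ in each coordinate. Hence
$$\mathbb E[K(U)|U-u|^2]\le4d\tau^2\sum_i2^{-i}t_i\le4d\tau^2\sum_i2^{-i/d}\le C\tau^2 .$$
Finally, $\eta_i\le2^{-i}$ and $2^{id}/t_i^d\le2^{i+d}$, so
$$\mathbb EK^2=\sum_i\frac{\eta_i^2}{M_i}\le\frac{2^d}{f_0\tau^d}\sum_i\frac{2^{-i}}{q_i}\le C\tau^{-d}.$$
The right side of (8) is therefore at most $C(\tau^4+m^{-1}\tau^{-d})\le Cm^{-4/(4+d)}$.

**Realizing $K$ in four dimensions.** Encode a dyadic cube of side $2^{-l}$ by a string of $dl$ bits, level by level, so that larger cubes containing it correspond to prefixes. Encode a sequence of sign vectors by concatenation.

The query then has two strings: $\mathsf s$ for $I_0$, and $\mathsf b$ for $(b_1,\dots,b_L)$. An address $\gamma$ has strings $\mathsf s'$ and $\mathsf b'$, of lengths $n$ and $n'$. It is one of the query's addresses exactly when $\mathsf s'$ is a prefix of $\mathsf s$ and $\mathsf b'$ is a prefix of $\mathsf b$. This incidence pattern between points and dyadic rectangles is familiar from range searching (Chazelle, 1990).

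For $\Lambda\ge3$ and a bit string $\mathsf s$, put $[\mathsf s]=\sum_l\mathsf s_l\Lambda^{-l}$. If $\mathsf s'$ is a prefix of $\mathsf s$, then $|[\mathsf s]-[\mathsf s']|\le2\Lambda^{-n-1}$. Otherwise, $|[\mathsf s]-[\mathsf s']|\ge\Lambda^{-n}/2$. Give a key in a level-$i$ group $E_\gamma$ the logit
$$\log\frac{\eta_i}{M_i}-\Lambda^{2n+1}\big([\mathsf s]-[\mathsf s']\big)^2-\Lambda^{2n'+1}\big([\mathsf b]-[\mathsf b']\big)^2 .$$
Give keys outside all groups the logit $-\Lambda$. Each penalty is at most $4/\Lambda$ when its prefix matches, and at least $\Lambda/4$ otherwise. The exponentiated logits thus converge uniformly to $K$ as $\Lambda\to\infty$.

Every logit is an affine function of
$$\theta(x)=\big([\mathsf s],[\mathsf s]^2,[\mathsf b],[\mathsf b]^2\big)\in\mathbb R^4,$$
with coefficients that depend only on the key. This proves (i).

For the distance form stated in Sec. 4.3, embed queries as $(\theta/2,0)$ and keys as $(\kappa,\sqrt{W-\beta-|\kappa|^2})$, with $W$ large. The negative squared distance is then $\langle\theta,\kappa\rangle+\beta$ plus a term that does not depend on the key. □

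*Proof of Theorem 5(ii).* We use two published facts.

- For $n$ i.i.d. points from a law $\mu$ and a class of bounded VC dimension, with positive probability every set $S$ in the class contains between $\frac12n\mu(S)-C\log n$ and $2n\mu(S)+C\log n$ points (Vapnik, 1998).
- Half-spaces cut at most $Cn\ell^2$ subsets of size at most $\ell$ from $n$ points in $\mathbb R^3$ (Clarkson & Shor, 1989). Degenerate configurations are covered by a small perturbation.

Take $p=2$, and let $\varepsilon^2$ be the risk of a given rule on $\mathcal X_0$. By Theorem 3 we may assume $1/m\le\varepsilon\le1$. Fix the bank, and write $\kappa_j,\beta_j$ for its key parameters. Put $F(\theta)=\log\sum_je^{\langle\theta,\kappa_j\rangle+\beta_j}$.

As in the Gumbel representation of the softmax (Maddison et al., 2014), equip $\{1,\dots,m\}\times[0,\infty)$ with the measure $\lambda=\text{counting}\otimes e^{-t}dt$. Define
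$$H_\theta=\{(j,t):\langle\theta,\kappa_j\rangle+\beta_j+t\ge F(\theta)\}.$$
The $j$th slice of $H_\theta$ is a half-line of mass $w_j(\theta)$. Hence
$$\lambda(H_\theta)=1,\qquad\lambda(H_\theta\triangle H_{\theta'})=\|w(\theta)-w(\theta')\|_1 .$$
Each $H_\theta$ is the preimage of a half-space under $(j,t)\mapsto(\kappa_j,\beta_j+t)\in\mathbb R^3$.

Apply the first fact to $\mu=\lambda/m$, with $n=\lceil C'(m/\varepsilon)\log m\rceil$ and $C'$ large. We obtain $n$ points that meet every $H_\theta\triangle H_{\theta'}$ of $\lambda$-mass at least $\varepsilon$. Each $H_\theta$ contains at most $\ell=C\varepsilon^{-1}\log m$ of them.

By the second fact, the weight vectors fall into at most $Cm\varepsilon^{-3}\log^3m$ classes of $\ell_1$-diameter at most $\varepsilon$. The centroids $\sum_jw_j(\theta)U_j$ therefore lie in that many balls of radius $C\varepsilon$.

As in (6), given $X_0\in\mathcal X_0$, the centroid is within $A\varepsilon$ of $U_0$ with probability at least $1/2$. Thus $\frac12\le Cm\varepsilon^{d-3}\log^3m$, which is the claimed bound. Finally, $2/(d-3)<4/(d+4)$ when $d>10$. □

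*Proof of Proposition 6.* Let $\varphi_v$ be the characteristic function of $Q_v$. Its first two derivatives in $v$ are bounded by $C(|t|^2+|t|^4)e^{-c|t|^2}$ in case (a), and by $C(|t|+|t|^2)|\varphi(t)|$ in case (b). Both bounds are square-integrable against the weight in (1). Taylor's theorem gives the upper inequality in (2).

For the lower inequality, write $\varphi_v(t)=\varphi_u(t)e^{y_t(v)}$. In case (a), $y_t(v)=-\frac12t^\top(\Sigma(v)-\Sigma(u))t$. In case (b), $y_t(v)=\mathrm i\langle t,v-u\rangle$. Choose $t_0>0$ so that $|\varphi_u(t)|\ge1/2$ and $|y_t(v)|\le1$ for $|t|\le t_0$ and all $u,v\in\mathcal U$.

Let $\Delta$ be the norm in (2), and put $H(t)=\int(e^{y_t}-1)\,d\pi$. By (1), the $L^2$ norm of $H$ on $\{|t|\le t_0\}$ is at most $C\Delta$. For $|t|\le t_0/\sqrt2$,
$$\text{(a)}\quad H(\sqrt2\,t)-2H(t)=\int(e^{y_t}-1)^2d\pi,\qquad\qquad\text{(b)}\quad-\operatorname{Re}H(t)=\int(1-\cos|y_t|)\,d\pi .$$
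In either case the right side is at least $c\int|y_t|^2d\pi$. The integral of $|y_t(v)|^2$ over this ball in $t$ is at least $c|v-u|^2$. Therefore $m_2:=\int|v-u|^2d\pi\le C\Delta$.

Put $m_1=\int(v-u)\,d\pi$. Taylor's theorem gives $|H(t)-\nabla y_t(u)\cdot m_1|\le Cm_2$ for $|t|\le t_0$. The $L^2$ norm of $t\mapsto\nabla y_t(u)\cdot m_1$ on that ball is at least $c|m_1|$. Hence $|m_1|\le C\Delta$ as well. □

*Proof of Proposition 7.* Let $u=g(x)$ and $\rho(v)=\sqrt{2+|v|^2}$. Independent residuals with parameters $v,v'$ have mean squared distance $d_R\,\rho(v-v')^2$. By Gaussian concentration, their distance has variance at most $2$ and sub-Gaussian tails. The expected distance from $R_j$ to a fresh draw from $P_x$ is a 1-Lipschitz function of $R_j$, so it also concentrates.

A union bound shows that, with probability at least $3/4$, all these distances are within $C\sqrt{\log m}$ of the corresponding values $\sqrt{d_R}\,\rho$. Substitute into (1), noting that the diagonal terms $|R_j-R_j|$ equal zero while $\rho(0)=\sqrt2$. Simultaneously for all $w$,
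$$d_R^{-1/2}\Big\|\sum_jw_j\delta_{R_j}-P_x\Big\|_E^2\ge N(\nu)+\frac1{\sqrt2}\sum_jw_j^2-C\sqrt{\frac{\log m}{d_R}}, \tag{9}$$
where $\nu=\sum_jw_j\delta_{U_j}-\delta_u$ and $N(\nu)=-\frac12\iint\rho(v-v')\,\nu(dv)\nu(dv')$.

The identity $\sqrt y=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-sy})s^{-3/2}ds$ writes $N$ as a positive mixture of Gaussian-kernel quadratic forms. Taking Fourier transforms gives
$$N(\nu)\ge c\int_{|t|\le t_0}|\hat\nu(t)|^2dt,\qquad t_0=1/\operatorname{diam}\mathcal U .$$
As in case (b) above, $|\hat\nu(t)|\ge c\sum_jw_j\langle t,U_j-u\rangle^2$ on this ball. Hence $N(\nu)\ge c\big(\sum_jw_j|U_j-u|^2\big)^2$.

Put $\tau=m^{-1/(4+d)}$. By Markov's inequality, with probability at least $3/4$, at most $Cm\tau^d$ of the $U_j$ lie within $\tau$ of $u$. If $w$ gives those points mass at least $1/2$, then $\sum_jw_j^2\ge c/(m\tau^d)=c\tau^4$. Otherwise $N(\nu)\ge c\tau^4$. The assumed lower bound on $d_R$ makes the last term of (9) at most $c\tau^4/2$, which proves the claim. □
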